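# Strong Coordination over Noisy Channels with Strictly Causal Encoding and Logarithmic Decoding Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong coordination of a source, the signals of a noisy channel and an action, on finite alphabets and with a strictly causal encoder. We show that the coordination region has a single-letter description. Over $n$ slots, it does not shrink if the decoder's lookahead is limited to any $\omega(\log n)$ sequence and the number of uncoordinated slots diverges arbitrarily slowly. Lookahead of order $\log n$ suffices when the rate constraints hold strictly. This order is necessary if the action depends on the source and some channel output is reachable from every input. With enough common randomness and a positive conditional information variance $\nu$, the least lookahead is asymptotically $(2\nu/\Delta^2+O(1/\Delta))\ln n$ for small slack $\Delta>0$ in the information constraint.

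## I. Introduction

Devices that coordinate their behavior usually have to act soon after the events to which they respond. It therefore matters both which joint behaviors a channel can support and how long the devices must wait to produce them. We measure coordination in the strong sense of [1]: the law of all the signals and actions must be close in total variation to an i.i.d. law. The weaker, empirical notion constrains only their joint type.

We consider a strictly causal encoder connected to a decoder by a noisy channel. Cuff and Schieler [2] found the empirical coordination region of this network. Cervia, Luzzi, Le Treust and Bloch [3] proved inner and outer bounds for strong coordination, which differ in the rate of common randomness. Their model lets the decoder observe the whole transmission before acting, and gives up a vanishing fraction of the slots.

We strengthen the main theorem of [3] by treating the decoder's lookahead $d$ and the number $m$ of uncoordinated slots as resources. We identify the exact region and show that, when its constraints hold strictly, the error over $n$ slots is at most $K(e^{-cm}+ne^{-cd})$. Conversely, whenever a sphere-packing exponent $E_{\rm sp}$ of the target is finite, the error is at least $e^{-O(m+1)}$ for large $n$. It also tends to one if $d\le\mu\ln n$ with $\mu<1/E_{\rm sp}$. Given enough common randomness and a positive conditional information variance, a tree code attains this constant to first order as the information constraint becomes tight.

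Yu and Anantharam [4] studied sequential synthesis over a noiseless link. For streams of messages, fixed-delay converses are due to Pinsker [5] and Sahai [6], and moderate deviations are treated in [7]. Our delay converse uses Pinsker's idea of changing the channel law only inside the lookahead window. A coordination code has no decoding error to count, so we construct a statistical test that separates every code from the target. Our two auxiliary variables follow the pattern used for causal encoders in [2], [8], [9]. The schemes use the Poisson representation [10], [11], soft covering [12], [13], buffered variable-length descriptions [14] and random tree codes [15], [16].

Section II collects two lemmas and Section III states the results. Sections IV and V prove the two directions of the region theorem. Section VI proves the lower bounds on $d$ and $m$. The tree code is in the appendix.

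## II. Preliminaries

Alphabets are finite and information is measured in nats. We write $X^t=(X_1,\dots,X_t)$ and $X_s^t=(X_s,\dots,X_t)$. The total variation distance $\mathbb V$ is half the $\ell_1$ distance, and $\mathbb D$ is the relative entropy. The mutual information across a channel $Q$ with input law $P_X$ is $I(P_X,Q)$. We abbreviate $L=(U,X,Y,V)$, with alphabet $\mathcal L$.

A *race* on $\mathcal A$ is a family $(\xi(a))_{a\in\mathcal A}$ of independent unit exponential variables. For a distribution $P$, the *$P$-list* orders the support of $P$ by increasing $\xi(a)/P(a)$. Its first element is the *$P$-winner*. The next lemma is a finite-alphabet form of the Poisson matching lemma [11].

**Lemma 1.** *The $P$-winner $A$ has law $P$. Suppose $P(a),Q(a)>0$, put $z=P(a)/Q(a)$, and let $G$ be the position of $a$ in the $Q$-list. For every $\lambda>0$,*
$$\mathbb P\{G>1\mid A=a\}\le z,\qquad \mathbb E[G^\lambda\mid A=a]\le c_\lambda(1+z^\lambda),$$
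*where $c_\lambda$ depends only on $\lambda$.*

*Proof.* The variables $\xi(a)/P(a)$ are independent exponentials whose rates sum to one. Hence $A\sim P$ and, given $A=a$, the minimum $\theta=\xi(a)/P(a)$ is a unit exponential. Given also $\theta$, the excesses $\xi(a')-\theta P(a')$, $a'\ne a$, are independent unit exponentials.

The letter $a'$ precedes $a$ in the $Q$-list when $\xi(a')<\theta zQ(a')$. So, given $\theta$, the variable $G-1$ is a sum of independent Bernoulli variables of total mean at most $\theta z$. This gives the first bound. It also gives
$$\mathbb E\,e^{(G-1)/(1+2z)}\le\mathbb E\,(1+\tfrac1{2z})^{G-1}\le\mathbb E\,e^{\theta/2}=2$$
conditionally on $A=a$, which implies the second. ∎

**Lemma 2** (Soft covering [12], [13]). *Let $A$ be finite-valued and jointly distributed with an arbitrary $S$. If $S_1,\dots,S_M$ are independent copies of $S$, then for every $\gamma$,*
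$$\mathbb E\,\mathbb V\Big(\frac1M\sum_{i}P_{A|S=S_i},P_A\Big)\le\mathbb P\Big\{\ln\frac{P_{A|S}(A|S)}{P_A(A)}>\gamma\Big\}+\frac12\sqrt{\frac{e^\gamma}M}.$$

*Proof.* Split $P_{A|S}(a|s)$ according to whether it exceeds $e^\gamma P_A(a)$. The part that does contributes at most the first term. The empirical mean of the other part has variance at most $e^\gamma P_A(a)^2/M$ at each $a$. ∎

## III. System model and main results

Fix an i.i.d. source $\bar P_U$ and a memoryless channel $\bar P_{Y|X}$. A *target* is a law $\bar P=\bar P_U\bar P_X\bar P_{Y|X}\bar P_{V|UXY}$.

**Definition 1.** An $(n,m,d,R_0)$-code runs for $n+m$ slots, with
$$X_t=f_t(U^{t-1},C,\omega_1),\qquad V_t=g_t(Y^{\min(t+d,\,n+m)},C,\omega_2).$$
The common randomness $C$ is uniform on at most $\lceil e^{nR_0}\rceil$ values, and $\omega_1,\omega_2$ are local randomness. These variables, the source and the channel noise are independent. Let $\varepsilon(n,m,d,R_0)$ be the infimum of $\mathbb V(P_{L^n},\bar P^{\otimes n})$ over such codes. The region $\mathcal R$ is the closure of the set of $(\bar P,R_0)$ such that $\varepsilon(n,m_n,\infty,R_0)\to0$ for some $m_n=o(n)$.

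**Remark 1.** This is the region of [3]. Each node keeps its local randomness over time, as it does in the coding scheme of [3]. The definition in [3] does not require the uncoordinated slots to come last, and neither does the proof in Section V.

A pair $(T,W)$ of finite-valued variables is *admissible* for $\bar P$ if the joint law has marginal $\bar P$ and factors as
$$\bar P_U\,\bar P_{TX}\,\bar P_{W|TUX}\,\bar P_{Y|X}\,\bar P_{V|TWY}.\tag{1}$$
A single variable $W$ is admissible if this holds with constant $T$. Let $\mathcal R^\star$ be the set of $(\bar P,R_0)$ for which some admissible pair satisfies
$$I(W;UX|T)\le I(TW;Y),\qquad R_0\ge I(TW;UXV|Y),\tag{2}$$
and let $R_0^*$ be the least such rate for $\bar P$. Define also
$$R^*=R^*(\bar P)=\min_{W\text{ admissible}}I(W;U|X),\qquad \Delta=I(X;Y)-R^*,$$
$$E_{\rm sp}=\inf\{\mathbb D(Q\|\bar P_{Y|X}|\bar P_X):\ I(\bar P_X,Q)<R^*\}.$$
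An empty minimum or infimum is $+\infty$. Section V-D shows that the minima are attained when finite, and that alphabets of size $|\mathcal L|+2$ suffice.

**Theorem 1.**

*(i) $\mathcal R=\mathcal R^\star$. Moreover, fix any $m_n\to\infty$ with $m_n=o(n)$ and any $d_n$ with $d_n/\ln n\to\infty$. The closure of the set of pairs with $\varepsilon(n,m_n,d_n,R_0)\to0$ is again $\mathcal R^\star$.*

*(ii) If $\Delta>0$ and $R_0>R_0^*$, there are $K,c>0$ such that, for all $n$, all $m\le n$ and all $d$,*
$$\varepsilon(n,m,d,R_0)\le K\,(e^{-cm}+n\,e^{-cd}).\tag{3}$$

The next theorem shows that both $m$ and $d$ must grow, whatever the rate of common randomness.

**Theorem 2.** *Suppose $R^*<\infty$ and $E_{\rm sp}<\infty$.*

*(i) If $\mu>0$ and $\mu E_{\rm sp}<1$, then $\varepsilon(n,m,\lfloor\mu\ln n\rfloor,R_0)\to1$, uniformly in $m$ and $R_0$.*

*(ii) There is $K$ such that $\varepsilon(n,m,d,R_0)\ge e^{-K(m+1)}$ for all $m,d,R_0$ and all $n\ge K(m+1)$.*

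Define the *delay constant*
$$\mu^*=\inf\{\mu>0:\ \varepsilon(n,\lfloor\mu\ln n\rfloor,\lfloor\mu\ln n\rfloor,R_0)\to0\}.$$

**Remark 2.** Suppose that some output $y_0$ has positive probability under every input, and that $U$ is not independent of $(X,Y,V)$. Then $R^*\ge I(U;V|XY)>0$, and the channel $Q$ with constant output $y_0$ shows that $E_{\rm sp}<\infty$. If also $\Delta>0$ and $R_0>R_0^*$, the two theorems give $0<\mu^*<\infty$. For $d=\infty$ and large $m$, they show that the best error is $e^{-\Theta(m)}$, uniformly in $n\ge K(m+1)$.

Write $\imath=\ln\frac{\bar P(Y|X)}{\bar P(Y)}$ and $\nu=\mathbb E\,{\rm Var}(\imath\,|X)$.

**Theorem 3.** *Let $W$ attain $R^*$, put $\jmath=\ln\frac{\bar P(W|UX)}{\bar P(W|X)}$, and suppose $R_0>H(X)+I(W;V|UXY)$.*

*(i) Let $r:\mathcal X\to[0,\infty)$ and $\lambda>0$ satisfy $\mathbb E\,e^{\lambda(\jmath-r(X))}<1$. For $\rho\in(0,1]$, set*
$$E_{\rm q}=-\ln\mathbb E\,e^{-\lambda r(X)},\qquad E_{\rm c}=-\ln\sum_y\Big(\sum_x\bar P(x)\big(\bar P(y|x)e^{\rho r(x)}\big)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
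*If $E_{\rm c}>0$, then $\mu^*\le1/\min(E_{\rm q},E_{\rm c})$.*

*(ii) If $\nu>0$, there are $\Delta_0,K>0$, depending only on $\bar P_{XY}$ and $|\mathcal U|$, such that*
$$\Big|\mu^*-\frac{2\nu}{\Delta^2}\Big|\le\frac K\Delta\qquad\text{whenever }0<\Delta\le\Delta_0 .$$

Thus only the fluctuations of the channel noise affect the leading term. Those of the source, the description and the channel input are known to the encoder, which absorbs them in a buffer.

**Example.** Take a binary symmetric channel with crossover probability $p\in[0.01,0.08]$ and uniform input. Let $U$ be uniform on three letters and $V$ uniform on the other two, independently of $(X,Y)$. Then $W=V$ attains $R^*=\ln\frac32$, and $\jmath$ is constant. Let $\delta\approx0.0837$ solve $\ln2-h(\delta)=R^*$, where $h$ is the binary entropy.

Symmetric channels $Q$ give $E_{\rm sp}\le\mathbb D(\delta\|p)$. In Theorem 3(i), take $r$ constant and slightly above $R^*$, and let $\lambda\to\infty$. Then $E_{\rm q}\to\infty$, and the best $E_{\rm c}$ approaches the random coding exponent at rate $R^*$. That exponent equals $\mathbb D(\delta\|p)$ because $p\le\delta\le\sqrt p/(\sqrt p+\sqrt{1-p})$ [16, Sec. 5.6]. Hence $\mu^*=1/\mathbb D(\delta\|p)$ exactly for $R_0>\ln4$.

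We do not determine $\mu^*$ exactly for general targets and rates. Theorem 2 says nothing when $E_{\rm sp}=\infty$, as for a noiseless channel with $\Delta\ge0$.

*Comparison with earlier bounds.* Both bounds of [3] require an admissible $W$ with $I(W;U|X)\le I(X;Y)$. The outer bound asks for $R_0\ge I(W;UXV|Y)$. The inner bound adds $H(X|WY)$ to this rate, and is the case $T=X$ of (2). Neither is tight in general.

- If $V$ is constant, then $R_0^*=0$, whereas the inner bound needs $R_0\ge H(X|Y)$.
- Let $V=U$ and $H(U)=I(X;Y)$, and suppose the channel has distinct rows. Then (2) forces equality throughout $H(U)\le I(W;U|TX)\le I(TW;Y)\le I(X;Y)$. So $X$ is a function of $(T,W)$, and $R_0^*=H(U)+H(X|Y)$. The outer bound allows $R_0=H(U)$.

## IV. Achievability proof of Theorem 1

We first let the nodes share an arbitrary random variable, and use it to make the encoder's sequences exactly i.i.d. Soft covering over the whole horizon then reduces the common randomness without changing the delay.

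### A. Choice of the auxiliary random variables

For an admissible pair, put
$$\sigma=I(TW;Y)-I(W;UX|T),\qquad \psi=I(TW;UXV|Y).$$
By (1), $I(W;UX|T)=I(W;Y|T)+I(W;UX|TY)$ and $I(TW;UXY)=I(T;X)+I(W;UX|T)$. Therefore
$$\sigma=I(T;Y)-I(W;UX|TY),\qquad \psi+\sigma=I(T;X)+I(TW;V|UXY).\tag{4}$$
The single variable $W'=(T,W)$ is admissible. It satisfies $I(W';U|X)\le I(W;UX|T)$ and $I(W';Y)\le I(X;Y)$, so $\sigma\le\Delta$.

Two pairs for the same target can be time-shared by including an independent selector in $T$. This averages both $\sigma$ and $\psi$.

Suppose $\Delta>0$ and $R_0>R_0^*$, and start from a pair with $\sigma\ge0$ and $\psi=R_0^*$. The pair $(\text{constant},W')$ has the same $\psi$, and its slack is $I(W';Y)-I(W';UX)\le0$. Time-sharing the two gives $\sigma=0$ and $\psi=R_0^*$.

If $W_0$ attains $R^*$, the pair $(X,W_0)$ has slack $\Delta$. Mixing it in with a small weight gives a pair with
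$$\sigma>0,\qquad R_0>\psi+\sigma.\tag{5}$$

### B. Rate of common randomness

**Lemma 3.** *Let $(T,W)$ be admissible and $R_0>\psi+\sigma$. Consider a code with parameters $(n,m,d)$ in which $C$ is replaced by an arbitrary shared variable $S$. Suppose that, for $t\le n$:*

*(a) the encoder computes $T_t$ from $(S,U^{t-1},X^{t-1})$, draws $X_t$ from $\bar P_{X|T}(\cdot|T_t)$ with fresh randomness, and computes $W^n$ from $(S,U^n,X^n)$;*

*(b) $(T^n,U^n,X^n,W^n)$ has law $\bar P_{TUXW}^{\otimes n}$;*

*(c) the decoder draws $V_t$ from $\bar P_{V|TWY}(\cdot|\hat T_t,\hat W_t,Y_t)$ with fresh randomness, where $\mathbb P\{(\hat T^n,\hat W^n)\ne(T^n,W^n)\}\le p_e$.*

*Then $\varepsilon(n,m,d,R_0)\le p_e+2e^{-cn}$, where $c>0$ depends only on the joint law (1) and on $R_0$.*

*Proof.* Let $\check L^n$ be the outcome when the decoder is given the true $(T^n,W^n)$. By (b), $(T^n,W^n,\check L^n)$ is i.i.d. with law (1). By (c), $\mathbb E\,\mathbb V(P_{L^n|S},P_{\check L^n|S})\le p_e$. By (a),
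$$\ln\frac{P_{\check L^n|S}(\check L^n|S)}{\bar P^{\otimes n}(\check L^n)}=\sum_{t=1}^n\ln\frac{\bar P(X_t|T_t)\,\bar P(\check V_t|T_tW_tY_t)}{\bar P(X_t)\,\bar P(\check V_t|U_tX_tY_t)}.$$
The summands are bounded and i.i.d., with mean $\psi+\sigma$ by (4).

Apply Lemma 2 with $M=\lceil e^{nR_0}\rceil$ and $\gamma=n(R_0+\psi+\sigma)/2$, and use Hoeffding's inequality. By the triangle inequality and convexity, there are values $s_1,\dots,s_M$ for which $\frac1M\sum_iP_{L^n|S=s_i}$ is within $p_e+2e^{-cn}$ of $\bar P^{\otimes n}$. The nodes run the given code with $S=s_C$. ∎

### C. Random coding scheme

Fix a pair satisfying (5), and put
$$\imath'=\ln\frac{\bar P(Y|T)}{\bar P(Y)},\qquad\jmath'=\ln\frac{\bar P(W|TUX)}{\bar P(W|TY)}.$$
Their means are $I(T;Y)$ and $I(W;UX|TY)$. By (4) we can choose $R$ with $\mathbb E\jmath'<R<\mathbb E\imath'$. There are then $s\in(0,1]$, $\kappa>1$ and $c>0$ with
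$$sR+\ln\mathbb E\,e^{-s\imath'}\le-c,\qquad 0\le\kappa\ln\mathbb E\,e^{s\jmath'}\le sR-c.\tag{6}$$

Let $D=\lfloor d/2\rfloor$. We may assume $\min(m,D)\ge1/(\kappa-1)$, since otherwise (3) holds with a large $K$.

The blocks shrink toward the end of the transmission. The final block consists of the $\min(m,D)$ slots after slot $n$. Counting backward from slot $n$, the $j$-th block has length $\min(m+j,D)$, and the earliest block is truncated at slot 1. Denote the lengths in chronological order by $\ell_1,\dots,\ell_{B+1}$. Then $B\le n$ and $\ell_b\le\ell_{b+1}+1\le\kappa\ell_{b+1}$.

Let $\mathcal M_b$ have $\lceil e^{\ell_bR}\rceil$ elements. The variable $S$ consists of independent codewords $\mathbf t_b(i)\sim\bar P_T^{\otimes\ell_b}$, $i\in\mathcal M_b$, and an independent race on $\mathcal W^{\ell_b}\times\mathcal M_{b+1}$ for each $b\le B$.

*1) Encoder.* The index $M_1$ is fixed. In block $b$ the encoder sets $T_{(b)}=\mathbf t_b(M_b)$ and draws $X_{(b)}$ through $\bar P_{X|T}$. When block $b\le B$ has ended, it takes $(W_{(b)},M_{b+1})$ to be the winner for
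$$\bar P_{W|TUX}^{\otimes\ell_b}(\cdot|T_{(b)},U_{(b)},X_{(b)})\times{\rm Unif}(\mathcal M_{b+1}).$$

*2) Decoder.* For $b\ge2$, the decoder obtains $\hat M_b$ from $Y_{(b)}$ by maximum likelihood for $\bar P_{Y|T}$. It sets $\hat M_1=M_1$ and $\hat T_{(b)}=\mathbf t_b(\hat M_b)$. It reads $\hat W_{(b)}$ from the winner for
$$\bar P_{W|TY}^{\otimes\ell_b}(\cdot|\hat T_{(b)},Y_{(b)})\times\delta_{\hat M_{b+1}},$$
and generates its actions as in Lemma 3(c). Block $b$ uses outputs up to the end of block $b+1$, so the lookahead is at most $d$.

### D. Coordination of all blocks

Condition (a) of Lemma 3 holds by construction. The codebook and race of block $b$ are independent of the earlier blocks, so Lemma 1 gives (b).

Let $\imath'_{(b)}$ and $\jmath'_{(b)}$ be the sums of the two densities over block $b$. By Markov's inequality, an independent codeword is at least as likely as the true one with conditional probability at most $e^{-\imath'_{(b)}}$. Using $\min(1,z)\le z^s$ and (6),
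$$\mathbb P\{\hat M_b\ne M_b\}\le\mathbb E\min(1,e^{\ell_bR-\imath'_{(b)}})\le e^{-c\ell_b}.$$

The output $Y_{(b)}$ is independent of the race given $(T_{(b)},U_{(b)},X_{(b)})$. By Lemma 1, a decoder supplied with the true $M_b$ and $M_{b+1}$ misses $W_{(b)}$ with probability at most
$$\mathbb E\min(1,e^{\jmath'_{(b)}-\ell_{b+1}R})\le e^{-sR\ell_{b+1}}(\mathbb E\,e^{s\jmath'})^{\kappa\ell_{b+1}}\le e^{-c\ell_{b+1}}.$$
The union bound gives
$$p_e\le2\sum_{b=2}^{B+1}e^{-c\ell_b}\le\frac{2e^{-cm}}{1-e^{-c}}+2ne^{-cD}.$$
Since $m\le n$, Lemma 3 proves (3) after a change of constants.

### E. The boundary of the region

Let $(\bar P,R_0)\in\mathcal R^\star$, with a pair satisfying (2).

Suppose $I(X;Y)>0$. The pair $(X,\text{constant})$ is admissible for the target with the same $\bar P_{UXY}$ and constant $V$. Time-share with it, with weight $\alpha$. The resulting target has $\Delta\ge\sigma\ge\alpha I(X;Y)>0$. As $\alpha\to0$, this target and its value of $\psi$ converge to the original ones. So $(\bar P,R_0)$ is a limit of pairs to which (3) applies.

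If $I(X;Y)=0$, then (2) gives $I(W;UX|T)=0$. The pair $((T,W),\text{constant})$ is then admissible, with $\sigma=0$ and the same $\psi$. For any rate above $R_0$, apply Lemma 3 with $S$ an i.i.d. sequence of copies of $(T,W)$, and with $m=d=p_e=0$.

This proves achievability in (i).

## V. Outer bound of Theorem 1

Consider codes with unrestricted decoders on $N=n+o(n)$ slots. Suppose that, on some set of $n$ slots, the law is within $o(1)$ of $\bar P^{\otimes n}$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Then $P_{L_J}\to\bar P$.

### A. Identification of the auxiliary random variables

Set
$$T_t=(C,U^{t-1},X^{t-1}),\quad W_t=Y_{t+1}^N,\quad T=(T_J,J),\quad W=W_J.$$
Strict causality makes $U_t$ independent of $(T_t,X_t)$. There is no feedback, so $Y_t-X_t-(T_t,W_t,U_t)$ is a Markov chain.

Given $T_t$, the pair $(\omega_2,Y^{t-1})$ is independent of $(U_t,X_t,Y_t,W_t)$. As $V_t$ is a function of $(C,\omega_2,Y^N)$, this yields $V_t-(T_t,W_t,Y_t)-(U_t,X_t)$. Hence $(T,W)$ is admissible for $P_{L_J}$.

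### B. Information constraint

Csiszár's sum identity gives
$$N\,I(W;U_JX_J|T)=\sum_tI(Y_t;U^{t-1}X^{t-1}|C,Y_{t+1}^N)\le\sum_tI(Y_t;T_tW_t)\le N\,I(TW;Y_J).$$

### C. Bound on $R_0$

Continuity of entropy gives $H(L^N)\ge nH(\bar P)-o(n)=NH(L_J)-o(n)$. Therefore
$$\begin{aligned}nR_0+\ln2&\ge I(C;U^NX^NV^N|Y^N)\\&=H(L^N)-H(Y^N)-H(U^NX^NV^N|Y^NC)\\&\ge NH(L_J)-NH(Y_J)-\sum_tH(U_tX_tV_t|Y_tT_tW_t)-o(n)\\&=N\,I(TW;U_JX_JV_J|Y_J)-o(n).\end{aligned}$$
Thus $(P_{L_J},R_0+o(1))\in\mathcal R^\star$. It remains to show that $\mathcal R^\star$ is closed.

### D. Cardinality bounds

For each value $\tau$ of $T$, reweight the values of $W$ while preserving $P_{L|T=\tau}$ and the two numbers
$$H(UX|W,T=\tau)-H(Y|W,T=\tau),\qquad H(UXV|YW,T=\tau).$$
By Carathéodory's theorem, $|\mathcal L|+2$ values suffice. Next reweight $T$ in the same way, preserving $P_L$, $I(W;UX|T)+H(Y|TW)$ and $H(UXV|YTW)$.

Both steps preserve (1), $\sigma$ and $\psi$. By compactness, $\mathcal R^\star$ is closed, and Theorem 1 follows. ∎

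Preserving $P_L$ and $H(U|XW)$ likewise bounds the alphabet in the definition of $R^*$. So $R^*$ is attained when finite, and is lower semicontinuous in the target.

## VI. Proof of Theorem 2

The idea is to reweight the observed sequence so that the channel appears worse in the slots after $t$. Under the target, this leaves the law of $L_t$ unchanged. Under any code, it deprives the decoder of information that it needs.

### A. A separating statistic

Fix $Q$ with $E:=\mathbb D(Q\|\bar P_{Y|X}|\bar P_X)<\infty$ and $2\gamma:=R^*-I(\bar P_X,Q)>0$. Set $Q(\cdot|x)=\bar P(\cdot|x)$ off the support of $\bar P_X$. Then $Q(\cdot|x)\ll\bar P(\cdot|x)$ for every $x$.

Including a time-sharing variable in $W$ shows that $R^*(P)$ is convex in the target $P$. Since $I(P_X,Q)$ is concave, the set
$$\mathcal K=\{\text{targets }P:\ R^*(P)\le I(P_X,Q)+\gamma\}$$
is convex. It is compact by Section V-D, contains the targets with constant $V$, and excludes $\bar P$. By strict separation, there is $\phi:\mathcal L\to[-1,1]$ with
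$$\mathbb E_P\,\phi\le0\quad(P\in\mathcal K),\qquad\eta:=\mathbb E_{\bar P}\,\phi>0.$$

**Lemma 4.** *Let $U^k\sim\bar P_U^{\otimes k}$, and let each $X_t$ be a function of $U^{t-1}$. Let $Y^k$ and $\tilde Y^k$ be outputs of the memoryless channels $\bar P_{Y|X}$ and $Q$ with input $X^k$. Let $Z$ be finite-valued, with $H(Z)\le k\gamma$ and $Y^k-U^k-(\tilde Y^k,Z)$. If each $\tilde V_t$ is a function of $(Y^t,\tilde Y_{t+1}^k,Z)$, then $\tilde L_t=(U_t,X_t,Y_t,\tilde V_t)$ satisfies*
$$\sum_{t=1}^k\mathbb E\,\phi(\tilde L_t)\le0.$$

*Proof.* Put $W_t=(U^{t-1},Y^{t-1},\tilde Y_{t+1}^k,Z)$ and $W=(W_J,J)$, with $J$ uniform and independent. Then $U_J$ is independent of $X_J$, the chain $Y_J-X_J-(U_J,W)$ holds, and $\tilde V_J$ is a function of $(W,Y_J)$. So $W$ is admissible for the law of $\tilde L_J$.

The variable $X_J$ is a function of $W$, and $Y^{t-1}$ is independent of $(U_t,\tilde Y^k,Z)$ given $U^{t-1}$. Hence
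$$\begin{aligned}k\,I(W;U_J|X_J)&=\sum_tI(U_t;\tilde Y_{t+1}^kZ|U^{t-1})\le I(U^k;\tilde Y^kZ)\\&\le\sum_tI(X_t;\tilde Y_t)+H(Z)\le k\,I(P_{X_J},Q)+k\gamma.\end{aligned}$$
The law of $\tilde L_J$ therefore lies in $\mathcal K$. ∎

Given a code, let $\mathcal F_s$ be generated by $(C,\omega_1,\omega_2,U^s,Y^s)$. Conditionally on $\mathcal F_s$, both nodes are deterministic and the later source symbols are i.i.d. Let $\tilde Y$ be the output of an independent channel $Q$ fed with the same inputs, and put
$$\Lambda_{t,t'}=\prod_{i=t+1}^{t'}\frac{Q(Y_i|X_i)}{\bar P(Y_i|X_i)}.$$
The inputs do not depend on the outputs. So, for $s\le t$, multiplying by $\Lambda_{t,t'}$ inside an expectation given $\mathcal F_s$ replaces $Y_{t+1}^{t'}$ by $\tilde Y_{t+1}^{t'}$.

### B. Bound on the lookahead

Choose $Q$ and $\delta>0$ with $\mu(E+2\delta)<1$. Let
$$d=\lfloor\mu\ln n\rfloor,\qquad k=1+\lfloor d\ln|\mathcal Y|/\gamma\rfloor,\qquad\Gamma=e^{d(E+2\delta)}.$$
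Write $\Lambda_t=\Lambda_{t,t+d}$. Let $\chi_t$ be the indicator of the event
$$\sum_{i=t+1}^{t+d}\mathbb D\big(Q(\cdot|X_i)\|\bar P(\cdot|X_i)\big)>d(E+\delta),$$
and define
$$\Phi_t=\phi(L_t)\,\Lambda_t\,\mathbf 1\{\Lambda_t\le\Gamma\}-\chi_t.$$
Cut the first $n$ slots into $N=\lfloor n/(k+d)\rfloor$ segments of length $k+d$. Let $\Psi_j$ be the average of $\Phi_t$ over the first $k$ slots of segment $j$. We will test whether $\frac1N\sum_j\Psi_j>\eta/2$, an event that depends only on $L^n$.

Let $\tilde\Lambda_t$ be $\Lambda_t$ evaluated at $\tilde Y$. Given the inputs, $\ln\tilde\Lambda_t$ is a sum of $d$ independent bounded terms, and its mean is the sum that defines $\chi_t$. Chebyshev's inequality gives
$$\mathbb P\{\tilde\Lambda_t>\Gamma\mid\text{inputs}\}\le\chi_t+O(1/d).\tag{7}$$
Also, $\Lambda_t$ has mean one given the inputs, under both the code and the target. So $\mathbb E\Phi_t^2\le4\Gamma$, and hence $\mathbb E\Psi_j^2\le4\Gamma$.

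*Under the target.* Here $L_t$ is independent of the later slots and $\mathbb E\chi_t=O(1/d)$. By (7), $\mathbb E\Psi_j=\eta-O(1/d)$. The $\Psi_j$ are independent, so the test event has probability $1-O(\Gamma/N)$.

*Under a code.* Suppose segment $j$ begins after slot $s$. Let $\tilde V_t$ be the action obtained when $Y_{t+1}^{t+d}$ is replaced by $\tilde Y_{t+1}^{t+d}$. The change of measure and (7) give
$$\mathbb E[\Phi_t|\mathcal F_s]=\mathbb E\big[\phi(\tilde L_t)\mathbf 1\{\tilde\Lambda_t\le\Gamma\}-\chi_t\,\big|\,\mathcal F_s\big]\le\mathbb E[\phi(\tilde L_t)|\mathcal F_s]+O(1/d).$$
Apply Lemma 4 conditionally on $\mathcal F_s$, with $Z=\tilde Y_{s+k+1}^{s+k+d}$. It gives $\mathbb E[\Psi_j|\mathcal F_s]\le O(1/d)$.

Because the lookahead is $d$, the variable $\Psi_j$ is $\mathcal F_{s+k+d}$-measurable. The variables $\Psi_j-\mathbb E[\Psi_j|\mathcal F_s]$ are therefore martingale differences, with variance at most $4\Gamma$. By Chebyshev's inequality, the test event has probability $O(\Gamma/N)$.

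Finally, $\Gamma/N=O(n^{\mu(E+2\delta)-1}\ln n)\to0$. None of the constants depends on the code, which proves (i).

### C. Bound on the number of uncoordinated slots

Let $k=1+\lfloor m\ln|\mathcal Y|/\gamma\rfloor$, suppose $n\ge k$, and put
$$\Psi=\frac1k\sum_{t=n-k+1}^n\phi(L_t)\,\Lambda_{t,n}.$$
This is a function of $L^n$ with $|\Psi|\le\beta^k$, where $\beta$ is the largest ratio $Q(y|x)/\bar P(y|x)$ over $\bar P(y|x)>0$.

Under the target, $\mathbb E\Psi=\eta$. Under any code, condition on $\mathcal F_{n-k}$, change the measure, and apply Lemma 4 with $Z=Y_{n+1}^{n+m}$. This gives $\mathbb E\Psi\le0$. Hence $\mathbb V(P_{L^n},\bar P^{\otimes n})\ge\eta\beta^{-k}/2$, which proves (ii). ∎

## Appendix: Tree coding scheme

We prove Theorem 3 by applying Lemma 3 with $T=X$. For this pair, (4) gives $\psi+\sigma=H(X)+I(W;V|UXY)$. Descriptions of $W$ wait in a buffer, and enter a tree code at a rate that depends on the inputs just sent.

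### A. Encoding and decoding

Use blocks of a large fixed length $\ell$. For $\mathbf x\in\mathcal X^\ell$, put $N(\mathbf x)=\lfloor\sum_ir(x_i)/\ln2\rfloor$, and let $\bar r=\max_xr(x)$.

The variable $S$ contains an independent race on $\mathcal W^\ell$ for each block. It also contains an independent label $\mathbf x(\pi_1,\dots,\pi_b)\sim\bar P_X^{\otimes\ell}$ for each finite tuple of binary strings. A tuple is a *path* if $\pi_1$ is empty and $|\pi_{i+1}|=N(\mathbf x(\pi_1,\dots,\pi_i))$ for each $i<b$.

*Encoding.* In block $b$ the encoder sends the label $X_{(b)}$ of its current path $(\pi_1,\dots,\pi_b)$. After the block it does the following.

- It takes $W_{(b)}$ to be the winner for $\bar P_{W|UX}^{\otimes\ell}(\cdot|U_{(b)},X_{(b)})$. It finds the position $G_b$ of $W_{(b)}$ in the list for $\bar P_{W|X}^{\otimes\ell}(\cdot|X_{(b)})$.
- It describes $G_b$ by a nonempty fixed-length header giving $\lfloor\log_2G_b\rfloor$, followed by that many bits. This code is prefix-free. Since $G_b\le|\mathcal W|^\ell$, its length $A_b$ satisfies $2^{A_b}\le K_1\ell\,G_b$, with $K_1$ depending only on $|\mathcal W|$.
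- It appends the description to a first-in first-out buffer. It then removes $N_b=N(X_{(b)})$ bits to form $\pi_{b+1}$, padding with zeros if the buffer empties.

Each block reads a new label and a new race. So the tuples $(U_{(b)},X_{(b)},Y_{(b)},W_{(b)},A_b,N_b)$ are i.i.d., and conditions (a) and (b) of Lemma 3 hold.

Let $\tau_b\ge b+1$ index the string that contains the last bit of description $b$. In the concatenated stream, description $i$ begins just after the later of the end of description $i-1$ and the end of $\pi_i$. Thus $S$ and $(\pi_1,\dots,\pi_{\tau_b})$ determine $X_{(b)}$, $G_b$ and $W_{(b)}$.

*Decoding.* Let $q(x,y)=(\bar P(y|x)e^{-r(x)})^{1/(1+\rho)}$, and fix an integer $D\ge2$. At the end of block $b+D$, the decoder selects a path of depth $b+D$ whose labels maximize $\prod_tq(x_t,Y_t)$. It parses this path to estimate $(X_{(b)},W_{(b)})$, using a default if parsing fails. It then draws its actions through $\bar P_{V|WY}$.

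### B. Waiting time in the buffer

By Jensen's inequality, the hypothesis on $\lambda$ gives $\mathbb E\,r(X)>\mathbb E\jmath\ge0$. So $E_{\rm q}>0$. By Lemma 1,
$$\alpha:=\mathbb E\,2^{\lambda(A_1-N_1)}\le c_\lambda(2K_1\ell)^\lambda\Big[e^{-\ell E_{\rm q}}+\big(\mathbb E\,e^{\lambda(\jmath-r(X))}\big)^\ell\Big].$$
Take $\ell$ large enough that $\alpha\le\frac12$. Put $\beta=\mathbb E\,2^{-\lambda N_1}$. Then $\beta\le\alpha$ and $\beta\le2^\lambda e^{-\ell E_{\rm q}}$.

Suppose $\tau_b\ge j\ge b+2$. Let $i\le b$ be the last index whose description found the buffer empty. Then $\sum_{a=i}^bA_a>\sum_{a=i}^{j-2}N_a$. Markov's inequality and a union bound over $i$ give
$$\mathbb P\{\tau_b\ge j\}\le\sum_{i\le b}\alpha^{b-i+1}\beta^{j-b-2}\le\beta^{j-b-2}.\tag{8}$$

### C. Coordination of all blocks

Fix $b$. Let $\mathcal E_j$ be the event that some path of depth $b+D$ first differs from the true path in $\pi_j$ and has at least the true path's metric.

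Condition on the true path, its labels and the channel outputs. The encoder reads no other label, so the remaining labels are still independent with law $\bar P_X^{\otimes\ell}$. There are at most $e^{\ell\bar r}$ wrong choices of $\pi_j$, and a node with label $\mathbf x$ has at most $\prod_ie^{r(x_i)}$ children.

Summing level by level, the expected total metric of these wrong paths over blocks $j,\dots,b+D$ is at most
$$e^{\ell\bar r}\prod_tF(Y_t),\qquad F(y)=\sum_x\bar P(x)e^{r(x)}q(x,y),$$
where $t$ runs over the slots of those blocks. Substituting the definition of $q$ gives $\mathbb E[(F(Y)/q(X,Y))^\rho]=e^{-E_{\rm c}}$. Markov's inequality and $\min(1,z)\le z^\rho$ now yield
$$\mathbb P\{\mathcal E_j\mid\text{blocks }1,\dots,j-1\}\le e^{\ell\bar r}\,e^{-\ell E_{\rm c}(b+D-j+1)}.\tag{9}$$

The estimate of block $b$ can be wrong only if $\tau_b>b+D$, or if $\mathcal E_j$ and $\{\tau_b\ge j\}$ both occur for some $j\le b+D$. The event $\{\tau_b\ge j\}$ is determined before block $j$, so the bounds (8) and (9) multiply. With $\zeta=\max(\beta,e^{-\ell E_{\rm c}})<1$, the error probability for block $b$ is at most
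$$\zeta^{D-1}+e^{\ell\bar r}\Big((D-1)\zeta^{D-1}+\frac{\zeta^D}{1-\zeta}\Big)=O(D\zeta^D).$$

Let $\mu>1/\min(E_{\rm q},E_{\rm c})$, $d=\lfloor\mu\ln n\rfloor$ and $D=\lfloor d/\ell\rfloor-1$. Coordinate the first $\lceil n/\ell\rceil$ blocks. This takes at most $n+d$ slots and lookahead at most $d$. For a large enough fixed $\ell$,
$$p_e=O\Big(n\,d\,\exp\big[-d\big(\min(E_{\rm q},E_{\rm c})-\lambda\ln2/\ell\big)\big]\Big)\to0.$$
Apply Lemma 3 at a rate slightly below $R_0$, to allow for rounding $n$ up to a multiple of $\ell$. This proves Theorem 3(i).

### D. Delay constant for small slack

Throughout this part, constants depend only on $\bar P_{XY}$ and $|\mathcal U|$, and $\Delta$ is small. Write $I=I(X;Y)$, which is positive because $\nu>0$.

*Lower bound.* Let $Q_s(y|x)$ be proportional to $\bar P(y|x)e^{-s\imath(x,y)}$ on the support of $\bar P_{XY}$. Taylor expansion gives
$$\mathbb D(Q_s\|\bar P_{Y|X}|\bar P_X)=\tfrac12s^2\nu+O(s^3),$$
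$$I(\bar P_X,Q_s)\le\mathbb D(Q_s\|\bar P_Y|\bar P_X)=I-s\nu+O(s^2).$$
Some $s=\Delta/\nu+O(\Delta^2)$ makes the last quantity smaller than $R^*$. So $E_{\rm sp}\le\Delta^2/(2\nu)+O(\Delta^3)$, and Theorem 2(i) gives $\mu^*\ge2\nu/\Delta^2-O(1/\Delta)$.

*Upper bound.* With a constant $a>0$ to be chosen, take
$$r(x)=\frac{R^*+a\Delta^2}{I}\;\mathbb E[\imath\,|X=x]$$
on the support of $\bar P_X$, and $r(x)=0$ elsewhere. For small $\Delta$ the prefactor lies in $[\frac12,1]$. So $r$ is nonnegative and bounded independently of $a$.

Since $e^{\jmath}=\bar P(U|WX)/\bar P(U)$, we have $\mathbb E\,e^{\jmath}\le|\mathcal U|$ and $\mathbb E\,e^{-\jmath}\le1$. Taylor's theorem therefore gives a constant $K_0$, independent of $a$, with
$$\mathbb E\,e^{\lambda(\jmath-r(X))}\le1-\lambda a\Delta^2+K_0\lambda^2\qquad(0<\lambda\le\tfrac12).$$
The choice $\lambda=a\Delta^2/(2K_0)$ satisfies the hypothesis of part (i). As $\mathbb E\,r(X)\ge I/2$, it gives $E_{\rm q}\ge\lambda I/4$ for small $\Delta$. Taking $a=4K_0/(I\nu)$, we get $E_{\rm q}\ge\Delta^2/(2\nu)$.

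For each $y$, Hölder's inequality over the inputs with $\bar P(y|x)>0$ gives
$$\Big(\sum_x\bar P(x)\big(\bar P(y|x)e^{\rho r(x)}\big)^{\frac1{1+\rho}}\Big)^{1+\rho}\le\bar P(y)^\rho\sum_x\bar P(x)\bar P(y|x)^{1-\rho}e^{\rho r(x)}.$$
Hence $E_{\rm c}\ge-\ln\mathbb E\,e^{-\rho(\imath-r(X))}$. The variable $\imath-r(X)$ is uniformly bounded, with mean $\Delta-a\Delta^2$ and variance $\nu+O(\Delta^2)$. The choice $\rho=\Delta/\nu$ gives $E_{\rm c}\ge\Delta^2/(2\nu)-O(\Delta^3)$.

Part (i) now yields $\mu^*\le2\nu/\Delta^2+O(1/\Delta)$, which completes the proof of Theorem 3. ∎
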